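\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{The Value of Customizing ML Predictions for Online Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anand, Ge, and Panigrahi asked whether online algorithms benefit from learners that are designed for them, and studied the question for ski rental. We answer it for general online problems with a binary prediction. For every concept class, sample size, and noise rate, we determine the optimal excess competitive ratio up to a universal constant factor. The answer is the consistency--robustness trade-off of the problem, summed over the one-inclusion graph of the class. For ski rental it is a one-sided version of the largest eigenvalue of that graph. Whether customization improves on the black box rate is decided by two star numbers of the class. For example, it reduces the sample complexity of learning-to-rent from $\Theta(d/\eps^2)$ to $\Theta(d/\eps)$ for intersection-closed classes, while for linear separators it gains only a constant factor, whatever the online problem. We also classify the rates for predictions with any finite number of values, and improve the margin-based bound for ski rental from $O(L^2/\eps^4)$ samples to the optimal $\Theta(L^2/\eps^2)$.
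\end{abstract}

\section{Introduction}

An online algorithm with predictions is usually built in two separate steps. A learner is trained to make few mistakes, and an online algorithm is designed to survive the mistakes that remain~\cite{LV18,PSK18}. Each step has a well-developed theory: the VC dimension governs the first, and the trade-off between consistency and robustness governs the second. But two optimal steps need not make an optimal whole. Anand, Ge, and Panigrahi~\cite{AGP20} therefore proposed to customize the learner to the competitive ratio. This paper addresses the question that their proposal raises: {\em what is the best competitive ratio that can be learned from $n$ samples, and when does it beat the black box approach?}

\smallskip\noindent{\bf The ski rental problem.}
The question was open even for the problem studied in~\cite{AGP20}. There, a skier rents at unit rate until she decides to buy at unit price. The season has unknown length $y$, and the bit $\one[y\ge1]$, which determines the optimal solution, is a function of observed features from a class of VC dimension $d$. For a competitive ratio of $1+\eps$, the results of~\cite{AGP20} show that $O(d/\eps^2)$ samples suffice with a black box PAC learner, and that $\Omega(d/\eps)$ are needed with any learner. The possible benefit of customization is exactly the gap between these bounds. For linear separators with an $L$-Lipschitz season length, they also gave a customized algorithm using $O(L^2/\eps^4)$ samples.

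\smallskip\noindent{\bf The learning framework.}
We keep this framework but allow a general online problem. Each instance has a {\em label}, a piece of advice that suffices to solve it optimally. The label is a function of the features, taken from a known class $\cC$. The learner observes $n$ past instances in full, together with their features and labels. It then observes the features of a new instance and chooses an online algorithm for it. We write $1+R_n$ for the best expected competitive ratio that can be guaranteed over all distributions.

\smallskip\noindent{\bf Our Contributions.}
Our main result (Theorem~\ref{thm:main}) determines $R_n$ for binary labels. We summarize the online problem by a function $\phi(q_0,q_1)$, the best excess ratio when the two labels have probabilities $q_0$ and $q_1$. We then place a probability measure on the vertices of a one-inclusion graph of $\cC$, and sum $\phi$ over the edges. If $\Lambda_n$ is the supremum of this sum over graphs on at most $n+1$ feature vectors, then
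\[
R_n=\Theta(\Lambda_n/n).
\]
The constants depend neither on the problem nor on the class. If a fraction $p$ of the labels is corrupted, the optimal excess becomes $\Theta(\Lambda_n/n+\phi(p,1)+\phi(1,p))$, again with universal constants (Theorem~\ref{thm:noise}).

The main difficulty is the lower bound. A hard instance has to be tuned to the learner's uncertainty. In ski rental, for example, a short season should end just after the skier buys. This uncertainty depends on the target concept, so hard training instances can give the target away. The effect is real: with many labels, reading the training instances can improve the excess ratio by a factor of $\Omega(n)$ (Theorem~\ref{thm:many}). For two labels we show that it gains only a constant. Our adversary runs an optimal learner on an independent ghost sample and tunes the instances against {\em that} learner. Such instances reveal no more than the ghost sample does, and a convexity argument in the plane shows that they remain hard.

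Next, we compare $R_n$ with the black box rate, which is $\Theta(\phi(d/n,1)+\phi(1,d/n))$. Each of the two terms corresponds to a one-sided star number of $\cC$. Customization reduces the term to $O(1/n)$ if this number is finite, and cannot improve its order if it is infinite (Corollary~\ref{cor:dichotomy}). A classification of this kind holds for any finite label set (Theorem~\ref{thm:stars}). For linear separators, the black box approach is optimal for every online problem, including in its dependence on the dimension (Corollary~\ref{cor:linear}).

For ski rental, $\Lambda_n$ is a spectral quantity (Theorem~\ref{thm:spectral}). If $\cC$ is closed under complementation, it is the largest eigenvalue of the one-inclusion graph up to a constant factor, and the wait times can be read off the Perron vector. Both ends of the gap in~\cite{AGP20} turn out to be attained by natural classes. Finally, in the Lipschitz setting, a weighted perceptron is optimal (Theorem~\ref{thm:margin}). The table lists the resulting sample complexities.

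\begin{center}
\begin{tabular}{lll}
Concept class & Bounds from~\cite{AGP20} & This paper\\\hline
any fixed VC class & $\Omega(1/\eps)$, $O(1/\eps^2)$ & either $\Theta(1/\eps)$ or $\Theta(1/\eps^2)$\\
intersection-closed & $\Omega(d/\eps)$, $O(d/\eps^2)$ & $\Theta(d/\eps)$\\
linear separators & $\Omega(d/\eps)$, $O(d/\eps^2)$ & $\Theta(d/\eps^2)$\\
linear and $L$-Lipschitz, unrestricted dimension & $O(L^2/\eps^4)$ & $\Theta(L^2/\eps^2)$
\end{tabular}
\end{center}

All our bounds are in expectation over the training set. The upper bounds give constant-probability guarantees, as used in~\cite{AGP20}, by Markov's inequality. We claim computational efficiency only for the perceptron.

\smallskip\noindent{\bf Related Work.}
The closest follow-up to~\cite{AGP20} is the regression approach to online search of Anand, Ge, Kumar, and Panigrahi~\cite{AGKP21}, whose bounds are in terms of pseudo-dimension. Khodak et al.~\cite{KBTV22} learn predictions by minimizing upper bounds on the cost, and Eli\'a\v{s} et al.~\cite{EKMM24} design explicit predictors for caching and scheduling. These papers do not determine the optimal rate of a given class. The consistency--robustness trade-off of ski rental is known~\cite{PSK18,WZ20}, and Lemma~\ref{lem:ski} is, up to constants, the calibrated bound of Shen, Vitercik, and Wikum~\cite{SVW25}.

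One-inclusion graphs are due to Haussler, Littlestone, and Warmuth~\cite{HLW94}. They are known to give near-optimal learners when the label determines the loss~\cite{DS14,ADDST24}, and our upper bound adapts that method. The corresponding lower bounds do not apply here, because the learner sees instances as well as labels. The duality between eigenvalues and reciprocal edge weights on the hypercube is familiar from Boolean function complexity~\cite{Kou93,ABKRT21}. The star number was introduced for active learning by Hanneke and Yang~\cite{HY15}. Separations of rates under asymmetric errors are known for apple tasting~\cite{RSRT23} and Neyman--Pearson classification~\cite{KK24}, and learning intersection-closed classes with one-sided error is classical~\cite{HSW90}.

\section{Preliminaries}

The {\em loss} of an online algorithm $A$ on an instance $\sigma$ is $\ell(A,\sigma)=\mathrm{cost}(A,\sigma)/\mathrm{opt}(\sigma)-1$. For a randomized algorithm or a distribution on instances we take expectations. The general results use only that $\ell\ge0$. In particular, $\ell$ may instead be the positive part of the relative excess over another benchmark, such as the better of two given heuristics.

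Let $Z$ be a set of $k$ labels. For each $z\in Z$, let $I_z$ be the nonempty set of instances for which $z$ is correct advice. A vector $e\in[0,\infty]^Z$ is a {\em profile} if some randomized online algorithm has loss at most $e_z$ on all of $I_z$, for every $z$. To {\em play} $e$ is to run such an algorithm. The profiles form a convex set. An {\em instance family} $\nu$ consists of a finitely supported distribution $\nu_z$ on each $I_z$. For $q\in\mathbb{R}_{\ge0}^Z$, with the convention $0\cdot\infty=0$, define
\[
\phi(q)=\inf_{\text{profiles }e}\ip{q}{e},
\qquad
\phi_\nu(q)=\inf_A\sum_{z}q_z\,\ell(A,\nu_z).
\]
Both are infima of nonnegative linear functions, so they are nondecreasing, positively homogeneous, and superadditive. We write $\one_z$ and $\one_B$ for indicator vectors.

\begin{assumption}\label{ass:problem}
(a) Some profile is finite. (b) $\phi(\one_z)=0$ for all $z$. (c) For every $q$ there is a family $\nu$ with $\phi_\nu(q)\ge\phi(q)/4$. We call such a family {\em hard for $q$}.
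\end{assumption}

We make this assumption throughout. Part (a) says that a competitive algorithm exists, and (b) says that correct advice suffices. Part (c) is a weak form of Yao's principle. It holds whenever instances are finite request sequences, costs are finite, and each request has finitely many possible answers. In that case the deterministic algorithms form a compact product space on which each $\ell(\cdot,\sigma)$ is continuous, so Fan's minimax theorem~\cite{Fan53} applies. For continuous ski rental we verify (c) directly.

Let $\cC\subseteq Z^X$ be a concept class, where $|X|\ge2$. Data are drawn from a distribution $\KK$ on triples $(x,z,\sigma)$ with $\sigma\in I_z$. We say that $\KK$ has noise at most $p$ if $\pr[z\ne c(x)]\le p$ for some $c\in\cC$. A learner receives $n\ge1$ independent triples and the feature $x$ of one more, and chooses an online algorithm for the last instance. As usual, we suppress questions of measurability.

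\begin{definition}
$R_n(p)$ is the infimum over learners of the supremum of the expected loss over all $\KK$ with noise at most $p$. We write $R_n=R_n(0)$. The sample complexity is the least $n$ with $R_n\le\eps$.
\end{definition}

For a finite $S\subseteq X$, a {\em vertex} is the restriction of a concept to $S$. A {\em line in direction $x\in S$} is a maximal set of vertices that agree outside $x$. Every vertex lies on exactly one line in each direction. The {\em one-inclusion graph} joins two vertices if they share a line. A {\em prior} $\mu$ is a probability distribution on the vertices. For a line $H$ in direction $x$, the vector $\mu_H\in\mathbb{R}_{\ge0}^Z$ records, for each $z$, the mass of the vertex of $H$ with label $z$ at $x$ (zero if there is none).

\begin{definition}
The {\em energy} of $\mu$ is $\sum_H\phi(\mu_H)$, summed over the lines in all directions. Let $\Lambda(S)$ be the supremum of the energy over priors, and let $\Lambda_n=\sup\{\Lambda(S):2\le|S|\le n+1\}$.
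\end{definition}

By Assumption~\ref{ass:problem}, $\Lambda_n$ is finite and lines with one vertex contribute nothing. When $Z=\{0,1\}$, we write $\phi(q_0,q_1)$ and put
\[
\Phi(p)=\phi(p,1)+\phi(1,p).
\]
In this case we exclude trivial classes by assuming $|\cC|\ge3$. Then some concept is nonconstant. Also, some two concepts agree at one point and differ at another, so $\Lambda_n\ge\phi(1,1)/2$.

\section{A General Learning Algorithm for Online Problems}

\begin{theorem}\label{thm:main}
For every online problem with two labels, every concept class, and every $n\ge1$,
\[
2^{-15}\,\frac{\Lambda_n}{n}\ \le\ R_n\ \le\ \frac{\Lambda_n}{n+1}.
\]
The upper bound holds for any number of labels and does not use the training instances. The lower bound holds even if the instance is a deterministic function of the features.
\end{theorem}

We begin with the upper bound. Suppose each line $H$ is assigned a profile $e^H$. The {\em load} of a vertex $v$ is $\sum_{x\in S}e^{H(v,x)}_{v(x)}$, where $H(v,x)$ is the line through $v$ in direction $x$.

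\begin{lemma}\label{lem:load}
For every finite $S$ and $\eta>0$, some assignment has all loads less than $\Lambda(S)+\eta$.
\end{lemma}

\begin{proof}
The finite load vectors $t$ of assignments form a nonempty convex set. If the lemma fails, this set is disjoint from the open convex set $\{t:\max_vt_v<\Lambda(S)+\eta\}$. A separating hyperplane gives a prior $\mu$ with $\ip{\mu}{t}\ge\Lambda(S)+\eta$ for every finite load vector. Loads are nonnegative, so after mixing in a little of the uniform prior, $\mu$ has full support and $\ip{\mu}{t}\ge\Lambda(S)+\eta/2$. But $\ip{\mu}{t}=\sum_H\ip{\mu_H}{e^H}$. Choosing each $e^H$ separately brings this sum below $\Lambda(S)+\eta/2$, and the resulting loads are finite because $\mu$ has full support. This is a contradiction.
\end{proof}

\begin{algorithm}[ht]
\caption{Customized learner, with slack $\eta>0$}\label{alg:main}
For each finite $S\subseteq X$, fix an assignment as in Lemma~\ref{lem:load}.\\
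{\bf For test input $x$:}\\
{\bf if} $x$ occurs in the training set with label $z$, {\bf then} play a profile with $e_z\le\eta$.\\
{\bf else} let $S$ consist of $x$ and the training features. The training labels determine a line $H$ in direction $x$. Play $e^H$.
\end{algorithm}

If a learner plays $e$ and the label is $z$, we call $e_z$ its {\em nominal loss}. This is an upper bound on its loss.

\begin{lemma}\label{lem:upper}
Without noise, the expected nominal loss of Algorithm~\ref{alg:main} is at most $\Lambda_n/(n+1)+2\eta$.
\end{lemma}

\begin{proof}
Condition on the multiset of all $n+1$ features, and let $S$ be its underlying set. Each member of the multiset is equally likely to be the test point. A repeated feature has nominal loss at most $\eta$. The features that occur once contribute distinct terms of the load of the target vertex. If there are any such features, then $|S|\ge2$, so their total is at most $\Lambda_n+\eta$.
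\end{proof}

We now turn to the lower bound. Fix $S$ with $2\le|S|\le n+1$, a prior $\mu$, and a point $x_0\in S$. Let $\cH$ be the set of lines in directions other than $x_0$. Let $\mathbb D$ give mass $1/(4n)$ to each $x\in S\setminus\{x_0\}$ and the remaining mass to $x_0$. The adversary builds a random distribution $\KK$ as follows.
\begin{enumerate}
\item Draw a vertex $v\sim\mu$.
\item Draw a {\em ghost sample} $G$ of $n$ independent points from $\mathbb D$, labeled by $v$.
\item Independently for each $x\in S$, draw an instance $\sigma_x\sim\nu^{x,G}_{v(x)}$. Here $\nu^{x,G}$ is an instance family, chosen later, that depends on $v$ only through $G$.
\item Let $\KK$ be the law of $(x,v(x),\sigma_x)$ for $x\sim\mathbb D$.
\end{enumerate}
Every such $\KK$ is noiseless, and its instance is a function of $x$. For a line $H$ in direction $x$, let $G_H$ denote a ghost sample conditioned to avoid $x$ and labeled by any vertex of $H$. The choice of vertex does not matter. In sums over $H$ below, $x$ denotes the direction of $H$.

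\begin{lemma}\label{lem:ghost}
Averaged over this construction, every learner has expected loss at least
\[
\frac1{8n}\sum_{H\in\cH}\ex\left[\phi_{\nu^{x,G_H}}(\mu_H)\right].
\]
\end{lemma}

\begin{proof}
Fix $x\neq x_0$. Consider the event that $x$ is the test point and occurs in neither the training sample nor $G$. It is independent of $v$ and has probability $\frac1{4n}(1-\frac1{4n})^{2n}\ge\frac1{8n}$. Condition on this event and on $v\in H$, where $H$ has direction $x$. Then $G$ is distributed as $G_H$. The joint law of $G$ and the training triples is the same for all $v\in H$, because it involves $v$ only outside $x$. Hence, given $G$ and the training triples, $v(x)$ has law $\mu_H/\mu(H)$ and $\sigma_x$ is drawn from $\nu^{x,G}_{v(x)}$. Whichever algorithm the learner chooses, its conditional expected loss is at least $\phi_{\nu^{x,G}}(\mu_H)/\mu(H)$. Multiply by the probabilities and sum over $H$ and $x$.
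\end{proof}

The family $\nu^{x,G}$ should be hard for $\mu_H$, but it is not allowed to depend on $H$. The next lemma provides one family that is hard for all vectors at which a given profile is nearly optimal. It is the only step that needs two labels.

\begin{lemma}\label{lem:cone}
Let $Z=\{0,1\}$, let $e$ be a profile, let $Q\subseteq\mathbb{R}^2_{\ge0}$ be finite, and let $\gamma>0$. There is a family $\nu$ such that
\[
\phi_\nu(q)\ \ge\ \frac\gamma8\left(\phi(q)-\gamma\ip qe\right)\qquad\text{for all }q\in Q.
\]
\end{lemma}

\begin{proof}
Call $q\in Q$ {\em good} if $\phi(q)>\gamma\ip qe$. For all other $q$ the claim holds with any $\nu$, so assume that a good vector exists. Let $q'$ and $q''$ be the good vectors making the smallest and largest angle with the first axis. Choose families that are hard for $q'$ and for $q''$, and let $\nu$ be their equal mixture, label by label. Since losses are nonnegative,
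\[
\phi_\nu(q')\ge\tfrac18\phi(q')\ge\tfrac\gamma8\ip{q'}e,
\]
and likewise for $q''$. Every good $q$ can be written as $\alpha q'+\beta q''$ with $\alpha,\beta\ge0$. By superadditivity,
\[
\phi_\nu(q)\ge\alpha\phi_\nu(q')+\beta\phi_\nu(q'')\ge\tfrac\gamma8\ip qe\ge\tfrac\gamma8\phi(q).\qedhere
\]
\end{proof}

It remains to find a profile that is computed from $G$ and is nearly optimal for $\mu_H$ on average. The upper bound supplies it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Letting $\eta\to0$ in Lemma~\ref{lem:upper} gives the upper bound. For the lower bound, assume $\Lambda_n>0$. Choose $S$ and $\mu$ with energy at least $\Lambda_n/2$, and let $x_0$ be the direction that contributes least. Since $|S|\ge2$,
\begin{equation}\label{eq:energy}
\sum_{H\in\cH}\phi(\mu_H)\ge\Lambda_n/4.
\end{equation}
Let $e(x,G)$ be the profile that Algorithm~\ref{alg:main} plays at $x$ when trained on $G$. Take $\eta$ small enough that its expected nominal loss is at most $\Lambda_n/n$ for every target vertex. Average this guarantee over $v\sim\mu$, keeping only the outcomes in which the test point is not $x_0$ and does not occur in $G$. A given $x\ne x_0$ is absent from $G$ with probability at least $1/2$. Hence
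\begin{equation}\label{eq:ghost}
\frac1{8n}\sum_{H\in\cH}\ex\ip{\mu_H}{e(x,G_H)}\le\frac{\Lambda_n}n.
\end{equation}
Let $\nu^{x,G}$ be the family given by Lemma~\ref{lem:cone} for the profile $e(x,G)$, the set $Q=\{\mu_H:H\in\cH\}$, and $\gamma=1/64$. By Lemma~\ref{lem:ghost}, \eqref{eq:energy}, and \eqref{eq:ghost}, every learner has average loss at least
\[
\frac1{8n}\cdot\frac1{512}\left(\frac{\Lambda_n}4-\frac{8\Lambda_n}{64}\right)=2^{-15}\,\frac{\Lambda_n}{n}.
\]
Some outcome $\KK$ of the construction therefore forces this loss.
\end{proof}

Theorem~\ref{thm:main} says in particular that training instances are worth no more than their labels, up to a constant factor. This fails for large label sets. Recall that the {\em Natarajan dimension} of a class is the largest $d$ such that its restriction to some $d$ points contains a product of $d$ two-element sets. For two labels it is the VC dimension.

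\begin{theorem}\label{thm:many}
For every $n$, there are an online problem with finitely many labels and a concept class such that $\Lambda_n/(n+1)\ge1/2$ but $R_n\le1/(n+1)$.
\end{theorem}

\begin{proof}
Brukhim et al.~\cite{BCDMY22}, using complexes of Januszkiewicz and \'Swi\k{a}tkowski, construct a finite class on $n+1$ points that has Natarajan dimension $1$ and in which every line has at least two vertices. Consider the following problem over its label set. An unordered pair of distinct labels is presented, the algorithm picks one, and then the correct one is revealed. The cost is $1$ for the correct pick and $2$ otherwise. Let $I_z$ be the instances whose correct pick is $z$. Assumption~\ref{ass:problem} holds.

Every profile has $e_a+e_b\ge1$ for $a\ne b$, so any $j\ge2$ of its entries sum to at least $j/2$. The uniform prior thus has energy at least $1/2$ in each direction.

On the other hand, once the test pair is presented, the online algorithm knows a pair of candidate labels for each of the $n+1$ examples. The concepts that respect all these pairs induce a binary class of VC dimension at most $1$ on the examples. The one-inclusion predictor~\cite{HLW94} for this class errs on at most one of the $n+1$ choices of test example.
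\end{proof}

\section{Customized versus Black Box Learning}

We first make the baseline precise, for two labels. A {\em black box rule} receives only the bit predicted by a classifier, and maps it to a randomized online algorithm. All that is guaranteed about the classifier is its error rate.

\begin{theorem}\label{thm:blackbox}
Let $0<p\le1/2$. For classifiers with error at most $p$, black box rules guarantee loss at most $\Phi(p)+\eta$ for any $\eta>0$. Conversely, for every class there are a noiseless distribution and a randomized classifier with error $p$ on which every black box rule has loss at least $\Phi(p)/32$.
\end{theorem}

\begin{proof}
On prediction $1$, play a profile that is nearly optimal for $(p,1)$. On prediction $0$, play one that is nearly optimal for $(1,p)$. This gives the upper bound. For the converse, let $x$ be uniform on two points with different labels under some concept, and let the classifier flip the true label independently with probability $p$. Draw instances from the equal mixture $\nu$ of families that are hard for $(p,1)$ and $(1,p)$. The loss is at least $\frac12\phi_\nu(p,1-p)+\frac12\phi_\nu(1-p,p)\ge\frac14\cdot\frac18\Phi(p)$.
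\end{proof}

For $n\ge d$, optimal PAC learners have expected error $\Theta(d/n)$~\cite{HLW94}. The black box rate is therefore $\Theta(\Phi(d/n))$ for every class of VC dimension $d$. The customized rate depends on finer structure, which we define for any number of labels.

\begin{definition}
Let $a\in Z$ and $\emptyset\ne B\subseteq Z\setminus\{a\}$. An {\em $(a,B)$-star of size $s$} consists of a vertex $v$ on a set $S$ with $|S|\ge2$, and $s$ points of $S$ at which $v$ has label $a$, such that changing any one of these labels to any $b\in B$ gives another vertex. These other vertices are the {\em leaves}. Let $s_{a,B}$ be the supremum of the sizes of $(a,B)$-stars, and let $s^{(n)}_{a,B}=\min\{s_{a,B},n+1\}$.
\end{definition}

\begin{theorem}\label{thm:stars}
For an online problem with $k$ labels and a class of Natarajan dimension $d<\infty$,
\[
R_n=\Theta\left(\frac1n\max_{(a,B):\ s_{a,B}\ge1}\phi\left(s^{(n)}_{a,B}\one_a+\one_B\right)\right),
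\]
where an empty maximum is zero and the constants depend only on $k$ and $d$.
\end{theorem}

\begin{proof}
We use the following known orientation bound. Each line can be assigned to one of its vertices so that every vertex lies on at most $D$ lines not assigned to it. Here $D=d$ for two labels~\cite{HLW94}, and $D=O(d\log k)$ in general~\cite{BCDMY22}. Averaging over any prior gives $\sum_H(\mu(H)-\max_z\mu_H(z))\le D$.

Group the lines that have at least two vertices by their heaviest label $a$ and the set $B$ of their other labels. Add up the vectors $\mu_H$ in one group. Each coordinate in $B$ is at most $D$. Coordinate $a$ is at most $s^{(n)}_{a,B}$, since no vertex contributes to it more often than that. The other coordinates vanish. By superadditivity,
\begin{equation}\label{eq:stars}
\Lambda_n\le\sum_{(a,B):\ s_{a,B}\ge1}\phi\left(s^{(n)}_{a,B}\one_a+D\one_B\right).
\end{equation}
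This is at most $k2^kD$ times the maximum in the statement, so Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, take an $(a,B)$-star of size $s=s^{(n)}_{a,B}\ge1$. By restricting it, we may assume $|S|=\max\{s,2\}\le n+1$. Give mass $1/2$ to $v$ and spread the rest evenly over the $s|B|$ leaves. With $q=s\one_a+\one_B$, each of the $s$ lines of the star has $\mu_H\ge q/(2sk)$. Choose $x_0$ so that at least half of these lines belong to $\cH$. Apply Lemma~\ref{lem:ghost}, which holds for any $k$, with every $\nu^{x,G}$ equal to one family that is hard for $q$. This gives
\[
R_n\ge\frac1{8n}\cdot\frac s2\cdot\frac1{2sk}\cdot\frac{\phi(q)}4=\frac{\phi(q)}{128kn}.\qedhere
\]
\end{proof}

For two labels, write $s_1=s_{1,\{0\}}$ and $s_0=s_{0,\{1\}}$. Both are at least $1$. Since $\phi(1,s)$ and $\phi(s,1)$ lie between $\phi(1,1)$ and $s\phi(1,1)$ for $s\ge1$, we obtain a dichotomy for each term of the black box rate.

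\begin{corollary}\label{cor:dichotomy}
For two labels and a class of finite VC dimension, $R_n=\Theta(r_0+r_1)$ with constants depending only on the class, where
\[
r_1=\begin{cases}\phi(1/n,1)&\text{if }s_1=\infty,\\ \phi(1,1)/n&\text{if }s_1<\infty,\end{cases}
\qquad
r_0=\begin{cases}\phi(1,1/n)&\text{if }s_0=\infty,\\ \phi(1,1)/n&\text{if }s_0<\infty.\end{cases}
\]
\end{corollary}

Thus, when both star numbers are finite, the rate is $O(1/n)$ however poor the consistency--robustness trade-off of the problem is. Linear separators lie at the other extreme.

\begin{corollary}\label{cor:linear}
For affine halfspaces in $\mathbb{R}^d$ with $n\ge d\ge2$, and every online problem with two labels, $R_n=\Theta(\Phi(d/n))$ with universal constants.
\end{corollary}

\begin{proof}
The upper bound is~\eqref{eq:stars} with $D=d+1$. For the lower bound, let $m=n+1$, $r=\lfloor d/2\rfloor$, and $S=\{(t,t^2,\dots,t^d):t=1,\dots,m\}$. For $T\subseteq\{1,\dots,m\}$, the polynomial $\prod_{i\in T}(t-i)^2-\frac12$ is negative at exactly those integers that lie in $T$. So every labeling with at most $r$ zeros is a vertex. Spread mass $1/2$ evenly over the labelings with $r$ zeros, and mass $1/2$ over those with $r-1$ zeros. There are $r\binom mr=(m-r+1)\binom m{r-1}$ lines between these two levels, all with the same vector $\mu_H$. Hence $\Lambda_n\ge\frac12\phi(r,m-r+1)\ge\frac16\phi(d,n)$. Exchanging the labels gives $\Lambda_n\ge\frac16\phi(n,d)$. Now apply Theorem~\ref{thm:main}.
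\end{proof}

\section{A Spectral Approach to the Learning-to-Rent Problem}

We return to ski rental, with $I_0=\{0<y<1\}$ and $I_1=\{y\ge1\}$. A deterministic algorithm is a wait time $\theta$. It pays $y$ if $y<\theta$ and $1+\theta$ otherwise, while the optimum pays $\min\{y,1\}$.

Write each edge of the one-inclusion graph as $(u,v)$, where $u$ has label $1$ at the point where the two vertices differ. Let $\rho(S)$ be the largest eigenvalue of the adjacency matrix, and define its one-sided version
\[
\lambda(S)=\max_{f\ge0,\ \|f\|_2=1}\ \sum_{(u,v)}f(u)\min\{f(u),f(v)\}.
\]
Let $\rho_n$ and $\lambda_n$ be the suprema over $2\le|S|\le n+1$.

\begin{theorem}\label{thm:spectral}
For learning-to-rent with any concept class, $R_n=\Theta(\lambda_n/n)$. If the class is closed under complementation, then $R_n=\Theta(\rho_n/n)$. The constants are universal.
\end{theorem}

\begin{lemma}\label{lem:ski}
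Ski rental satisfies Assumption~\ref{ass:problem}, and $h(q)/2\le\phi(q)\le2h(q)$ for $h(q)=\min\{q_1,\sqrt{q_0q_1}\}$.
\end{lemma}

\begin{proof}
The wait times $0$, $t\in(0,1)$, and $1$ have profiles $(\infty,0)$, $(1/t,t)$, and $(0,1)$. This proves (a) and (b), so assume $q_0,q_1>0$. Wait time $1$ gives $\phi(q)\le q_1$. If $q_0<q_1$, wait time $\sqrt{q_0/q_1}$ gives $\phi(q)\le2\sqrt{q_0q_1}$. Thus $\phi\le2h$.

Let $\nu_1$ be the point mass at $y=2$, and $\nu_0$ the point mass at $y=t:=\frac12\min\{1,\sqrt{q_0/q_1}\}$. If $\theta\le t$, the loss on $\nu_0$ is at least $1/t-1\ge1/(2t)$, and $q_0/(2t)\ge h(q)$. If $\theta>t$, the loss on $\nu_1$ is at least $t$, and $q_1t=h(q)/2$. So $\phi(q)\ge\phi_\nu(q)\ge h(q)/2\ge\phi(q)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Substituting $\mu=f^2$ in Lemma~\ref{lem:ski} gives $\lambda(S)/2\le\Lambda(S)\le2\lambda(S)$, so the first claim follows from Theorem~\ref{thm:main}. Next, $\rho(S)$ is the maximum of $2\sum_{(u,v)}f(u)f(v)$ over nonnegative unit vectors, so $\lambda(S)\le\rho(S)/2$. Also $f(u)f(v)\le(f(u)+f(v))\min\{f(u),f(v)\}$. Complementation exchanges the roles of $u$ and $v$, so for a class closed under it, $\rho(S)/2\le2\lambda(S)$.
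\end{proof}

The bound $R_n\le\rho_n/(n+1)$ is attained by an explicit rule, for any class. Let $f$ be the positive Perron vector of each connected component. On the edge $(u,v)$, wait for time
\[
\theta=\min\{1,\ f(v)/f(u)\},
\]
and on a line with one vertex act optimally for the known label. The load of a vertex $w$ is then at most $\sum_{w'\sim w}f(w')/f(w)\le\rho(S)$.

\begin{corollary}\label{cor:rent}
For sufficiently small $\eps$, the sample complexity of learning-to-rent is:
\begin{enumerate}
\item $\Theta(1/\eps)$ if $s_1<\infty$ and $\Theta(1/\eps^2)$ if $s_1=\infty$, for any fixed class of finite VC dimension;
\item $\Theta(d/\eps^2)$ for affine halfspaces in $\mathbb{R}^d$, $d\ge2$;
\item $\Theta(d/\eps)$ for a class of VC dimension $d$ whose sets $\{x:c(x)=1\}$ are closed under intersection, such as boxes or conjunctions.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:ski}, $\phi(p,1)=\Theta(\sqrt p)$ and $\phi(1,p)=\Theta(p)$ for $p\le1$. The first two claims follow from Corollaries~\ref{cor:dichotomy} and~\ref{cor:linear}. In the third case, a $(1,\{0\})$-star and the intersections of its leaves shatter its points, so $s_1\le d$. Then~\eqref{eq:stars} gives $\Lambda_n\le\phi(d,d)+\phi(n+1,d)\le4d$. For $n\ge d\ge2$, the uniform prior on a shattered set gives $\Lambda_n\ge d\,\phi(1,1)/2$. For $d=1$ this bound was noted in Section~2.
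\end{proof}

The parameters $d$ and $s_1$ cannot replace the eigenvalue. Over an infinite domain, consider the concepts whose zero set is either a single point or a subset of $d$ fixed points. Each one-inclusion graph is the union of a cube and a star, so $\lambda_n=\Theta(d+\sqrt n)$ for $n\ge d$. The sample complexity is $\Theta(d/\eps+1/\eps^2)$, although $d$ and $s_1$ are the same as for halfspaces in $\mathbb{R}^{d-1}$ when $d\ge3$.

The eigenvalue upper bound also extends to {\em covering problems}, such as set cover and Steiner tree. In these problems purchases are irrevocable, cost is monotone and subadditive, and supersets of feasible solutions are feasible.

\begin{corollary}
In a covering problem, suppose that each of the $k$ labels $z$ names a deterministic online algorithm $A_z$ that is optimal on $I_z$. Then $R_n\le\rho_n/(n+1)$ for every concept class.
\end{corollary}

\begin{proof}
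We combine the algorithms in the standard way (cf.~\cite{ABM93}). Given $q\neq0$, let $w_z=\sqrt{q_z}$ and simulate each $A_z$ with $w_z>0$. After each request, buy the current solution of the algorithm that minimizes its current cost divided by $w_z$. On an instance in $I_z$, the last solution copied from $A_{z'}$ costs at most $(w_{z'}/w_z)\,\mathrm{opt}$. So the loss is at most $\sum_{z'\ne z}w_{z'}/w_z$, and $\phi(q)\le\sum_z\sum_{z'\ne z}\sqrt{q_zq_{z'}}$. The energy of $\mu$ is therefore at most the Rayleigh quotient of $\sqrt\mu$. Apply Lemma~\ref{lem:upper}.
\end{proof}

\subsection{Optimal Margin-based Learning-to-Rent}

By Corollary~\ref{cor:linear}, customization can help with linear separators only under a further assumption. We use the Lipschitz condition of~\cite{AGP20}.

\begin{assumption}\label{ass:lip}
The features lie in the unit ball, and $y=F(x)$ for a positive $L$-Lipschitz function $F$ on that ball. For some unit vector $w$, we have $F(x)\ge1$ if and only if $\ip wx\ge0$.
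\end{assumption}

The algorithm of~\cite{AGP20} discards the samples with $y$ close to $1$, and has excess ratio $O(\sqrt L/n^{1/4})$. We instead weight each sample by its distance from $1$.

\begin{algorithm}[ht]
\caption{Weighted perceptron for learning-to-rent}\label{alg:margin}
Set $t=L/\sqrt n$ and $u_1=0$. A vector $u$ predicts $+1$ at $x$ if $\ip ux>0$, and $-1$ otherwise.\\
{\bf Learning:} For $i=1,\dots,n$, let $\omega_i=\min\{|y_i-1|,1\}$. Let $\zeta_i=+1$ if $y_i\ge1$ and $\zeta_i=-1$ otherwise. If $u_i$ mispredicts $\zeta_i$, set $u_{i+1}=u_i+\omega_i\zeta_ix_i$. Otherwise set $u_{i+1}=u_i$. Output $u=u_i$ for a uniform $i\le n$.\\
{\bf For test input $x$:} {\bf if} $u$ predicts $+1$, {\bf then} $\theta(x)=t$, {\bf else} $\theta(x)=2$.
\end{algorithm}

\begin{theorem}\label{thm:margin}
Let $0<L\le\sqrt n/2$. Under Assumption~\ref{ass:lip}, Algorithm~\ref{alg:margin} has expected competitive ratio at most $1+7L/\sqrt n$ in every dimension. In dimension $2n$, no learner can guarantee less than $1+L/(6\sqrt n)$.
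\end{theorem}

\begin{proof}
By continuity, $F=1$ on the separating hyperplane. Projecting $x_i$ onto it gives $\omega_i\le L\zeta_i\ip w{x_i}$. We now follow Novikoff's argument~\cite{Nov62}. Let $W$ be the sum of $\omega_i^2$ over the mistakes. Each mistake raises $\ip{u_i}{Lw}$ by at least $\omega_i^2$ and raises $\|u_i\|^2$ by at most $\omega_i^2$. Thus $W\le L\sqrt W$, that is, $W\le L^2$. For the test point, put $\omega=\min\{|y-1|,1\}$ and let $\chi$ be the indicator of a mistake. Since $u_i$ is independent of sample $i$, we have $\ex[\omega^2\chi]=\ex[W]/n\le L^2/n$.

A correct prediction has loss at most $t$. There are three kinds of mistake.
\begin{itemize}
\item If $y\ge1$ and $\theta=2$, the loss is at most $2\omega\le t+\omega^2/t$.
\item If $1/2\le y<1$ and $\theta=t$, the loss is $(t+\omega)/y\le2t+2\omega\le3t+\omega^2/t$.
\item If $y<1/2$ and $\theta=t$, the loss is at most $1/t\le4\omega^2/t$.
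\end{itemize}
The expected loss is therefore at most $3t+4L^2/(nt)=7L/\sqrt n$.

For the lower bound, let $x$ be uniform on the standard basis of $\mathbb{R}^{2n}$. Draw $w$ uniformly from $\{\pm1/\sqrt{2n}\}^{2n}$, and let $F(x)=\max\{1/2,\,1+L\ip wx\}$. With probability at least $1/2$ the test point is unseen. In that case $y$ is equally likely to be $1-\gamma$ or $1+\gamma$ given the sample, where $\gamma=L/\sqrt{2n}\le1/2$. A wait time $\theta\le1-\gamma$ loses at least $\gamma$ on the short season, and any larger one loses at least $\gamma$ on the long season. The expected loss is at least $\gamma/4\ge L/(6\sqrt n)$.
\end{proof}

\section{Learning with Noisy Labels}

We return to a general online problem with two labels. The cost of noise turns out to be additive and independent of the class.

\begin{theorem}\label{thm:noise}
For $n\ge2$ and $0<p\le1/2$,
\[
\max\left\{2^{-15}\frac{\Lambda_n}n,\ \frac{\Phi(p)}{16}\right\}\ \le\ R_n(p)\ \le\ 32\,\frac{\Lambda_n}n+6\,\Phi(p).
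\]
In particular, the optimal competitive ratio for learning-to-rent is $1+\Theta(\lambda_n/n+\sqrt p)$.
\end{theorem}

The lower bound $\Omega(\sqrt p)$ for ski rental is from~\cite{AGP20}. For the upper bound, we first limit the damage that one wrong label can do.

\begin{lemma}\label{lem:truncate}
Let $0<p\le1$, $\tau>\Phi(p)$, and $M=\tau/p$. For every profile $e$ there is a profile $e'$, its {\em truncation}, with $e'_z\le\min\{e_z+\tau,M\}$ for $z=0,1$.
\end{lemma}

\begin{proof}
Since $\phi(p,1)<\tau$ and $\phi(1,p)<\tau$, both $(M,\tau)$ and $(\tau,M)$ are profiles. Use the first if $e_0>M$, the second if $e_0\le M<e_1$, and $e$ itself otherwise.
\end{proof}

We train on all subsamples and select among them by exponential weights~\cite{FS97}. Enumerating the outputs of a noiseless learner is a standard device (cf.~\cite{HKLM21}). What gives the exact rate here is that a uniformly random subsample avoids $j$ corrupted examples with probability $2^{-j}$, so no logarithmic factor is lost.

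\begin{algorithm}[ht]
\caption{Customized learner for noisy labels}\label{alg:noise}
Set $m=\lfloor n/2\rfloor$. Fix $\eta>0$, and $\tau$ and $M$ as in Lemma~\ref{lem:truncate}.\\
{\bf Learning:} For each nonempty $T\subseteq\{1,\dots,m\}$, let the policy $P_T$ be Algorithm~\ref{alg:main} trained on the examples in $T$ (an arbitrary policy if no concept fits them). Let $P_\emptyset$ play a profile with $e_0+e_1\le\phi(1,1)+\eta$. Truncate all profiles.\\
Let $b_i(T)\in[0,M]$ be the nominal loss of $P_T$ on example $m+i$. Let $\pi_i$ be the distribution with $\pi_i(T)\propto\exp(-\sum_{j<i}b_j(T)/M)$.\\
{\bf For test input $x$:} Draw $i\le m$ uniformly, draw $T\sim\pi_i$, and follow $P_T$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Fix $c\in\cC$ with $\pr[z\ne c(x)]\le p$, and call an example {\em clean} if $z=c(x)$. Let $J$ index the clean examples among the first $m$, and let $U$ be a uniformly random subset of $J$. Given $U$, its examples are independent draws from the noiseless distribution obtained by conditioning $\KK$ on being clean. By Lemma~\ref{lem:upper} and $\phi(1,1)\le2\Lambda_n$, the untruncated $P_U$ has expected nominal loss at most $2\Lambda_n/(|U|+1)+2\eta$ on a fresh clean example.

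The size $|U|$ is binomial with $m$ trials and success probability at least $1/4$. Hence $\ex[1/(|U|+1)]\le4/(m+1)\le8/n$. Truncation adds at most $\tau$, and unclean test examples add at most $pM=\tau$. So for every $i$,
\begin{equation}\label{eq:comparator}
\ex[b_i(U)]\le16\Lambda_n/n+2\tau+2\eta.
\end{equation}

Now fix the sample, and let $W=2^{-m}\sum_T\exp(-\sum_{i\le m}b_i(T)/M)$. Using $\exp(-t)\le1-t/2$ on $[0,1]$ at each step gives
\[
\ln W\le-\frac1{2M}\sum_{i=1}^m\ex_{T\sim\pi_i}[b_i(T)].
\]
Keeping only the sets $T\subseteq J$ and applying Jensen's inequality gives
\[
\ln W\ge-(m-|J|)\ln2-\frac1M\sum_{i=1}^m\ex_U[b_i(U)].
\]
Combine these, take expectations over the sample, and use $\ex[m-|J|]\le pm$ and~\eqref{eq:comparator}. We obtain
\[
\frac1m\sum_{i=1}^m\ex\,\ex_{T\sim\pi_i}[b_i(T)]\le2\left(\tau\ln 2+16\Lambda_n/n+2\tau+2\eta\right).
\]
Since $\pi_i$ and the policies are independent of example $m+i$, the left side is the expected nominal loss of Algorithm~\ref{alg:noise}. Let $\eta\to0$ and $\tau\to\Phi(p)$.

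For the lower bound, $R_n(p)\ge R_n$ gives the first term. For the second, take a concept $c$ and a point $x$ with $c(x)=1$. Let the feature always be $x$, let the label be $0$ with probability $p$, and draw the instance from a family $\nu$ that is hard for $(p,1)$. Every learner has loss at least $\phi_\nu(p,1-p)\ge\phi(p,1)/8$. Symmetrically, $R_n(p)\ge\phi(1,p)/8$.
\end{proof}

\section{Robustness Bounds}

A learner is {\em $\beta$-robust} if every online algorithm that it can output is $\beta$-competitive on all instances in $\bigcup_zI_z$, whatever the training data. The gains from customization are compatible with the robustness of the black box approach.

\begin{theorem}
For two labels, any $0<p\le1$, and any $\tau>\Phi(p)$, there is a $(1+\tau/p)$-robust learner with expected loss at most $\Lambda_n/(n+1)+2\tau$ on noiseless data. For ski rental and $0<\eps\le1$, this gives robustness $1+5/\eps$ with expected loss $O(\lambda_n/n+\eps)$. Algorithm~\ref{alg:noise} is $(1+\tau/p)$-robust, and Algorithm~\ref{alg:margin} is $(1+\sqrt n/L)$-robust for $L\le\sqrt n/2$.
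\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $\eta=\tau/2$, playing any profile if no concept fits the data, and truncate by Lemma~\ref{lem:truncate}. For ski rental, $\Phi(\eps^2)\le4\eps$, so take $p=\eps^2$ and $\tau=5\eps$. Algorithm~\ref{alg:noise} plays only truncated profiles. The two wait times of Algorithm~\ref{alg:margin} have competitive ratios $1+1/t$ and $3\le1+1/t$.
\end{proof}

\section{Conclusion and Future Work}

We determined the best competitive ratio that can be learned for an online problem with a binary prediction. Up to a universal constant factor in the excess ratio, it depends on the problem only through its consistency--robustness trade-off, and on the class only through its one-inclusion graphs. This shows both when customization helps and by how much.

Two questions remain open. For a fixed number $k\ge3$ of labels, we do not know whether $R_n=\Theta(\Lambda_n/n)$ with constants depending on $k$ alone. Theorem~\ref{thm:many} shows that some dependence on $k$ is necessary. We also do not know whether the optimal rate can be attained in time polynomial in $n$ and $d$, given an oracle that finds a concept consistent with a labeled sample.

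\end{document}
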